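# Near-Optimal Safe Pricing in the Number of Users, Constraints and Basis Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Operators of shared infrastructure use prices to keep demand within capacity, often before they know how demand responds to price. Hutchinson, Turan and Alizadeh showed that when each of $n$ users responds through an unknown combination of $m$ basis functions, $p$ capacity constraints can be met at all $T$ time steps with regret $\tilde{\mathcal O}(nm\sqrt T)$. We improve the dependence on both $m$ and $n$. For independent noise, or noise that is a martingale difference across time and users, we give a safe algorithm with regret $\tilde{\mathcal O}(n\min\{\sqrt{mT},T^{3/4}\})$ for all Lipschitz utilities. For smooth concave utilities, users can share their safety margins, and the regret is $\tilde{\mathcal O}(\sqrt{n\min\{n,p\}mT}+nm)$. With one shared constraint, this replaces the factor $nm$ by its square root. Lower bounds match both leading terms up to logarithmic factors.**

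## I. Introduction

A coordinator that learns demand by posting prices must leave some capacity unused, because its predictions may be wrong. The utility lost in this way is governed by the size of the safety margin. It therefore matters how the margin must grow as the network gains users and the demand model gains detail.

Hutchinson, Turan and Alizadeh [1] formalized this problem and proved that a safe algorithm attains regret $\mathcal O(nm\log(nT)\sqrt T)$ [1, Theorem 3]. To our knowledge, this is the best published guarantee for their model. It gives no information once $m$ reaches $\sqrt T$. It also pays for a separate margin for every user, even when all users sit behind one transformer and their prediction errors could cancel.

Our contributions are the following.

- For Lipschitz utilities, we replace the factor $m$ by $\sqrt m\log^{3/2}(2m)$, with no extra power of $\log T$ when the noise is independent. The same bound is $\tilde{\mathcal O}(nT^{3/4})$ for every $m$.
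- For smooth concave utilities, such as those simulated in [1], we give a pricing rule with one margin per constraint and regret $\tilde{\mathcal O}(\sqrt{n\min\{n,p\}mT}+nm)$. It needs no strict feasibility or strong concavity, and the bound does not depend on the constraint coefficients.
- We prove a lower bound for each case. For small failure probabilities, the first is within a factor $\mathcal O(\log^{3/2}(2m))$ of the upper bound.

These rates restrict the dependence between the noise of different users, which [1] does not. Without that restriction we prove the weaker bound $\tilde{\mathcal O}(n^{3/2}\sqrt{mT})$, which still has the optimal power of $m$.

*Related work:* We draw on (1) safe pricing, (2) safe bandits and (3) inference from adaptively collected data.

1) *Safe pricing:* Our first pricing rule follows the optimistic allocation and pessimistic pricing of [1], with a different estimator. The journal version [2] allows constraint coefficients of either sign and obtains regret $\tilde{\mathcal O}(n^{5/3}T^{2/3})$. Our second rule uses the shadow prices of network utility maximization [3]. Sharing a margin among users is the idea behind statistical multiplexing [4], which we apply to estimation errors.

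2) *Safe bandits:* Linear bandits with a constraint in every round are studied in [5]–[7], and the general rate in [6], [7] is linear in the dimension. Phased elimination gives a square-root dependence when the noise is independent and the action set is a fixed finite union of segments from the origin [7]. That structure is absent here, since $h_i$ traces a general monotone curve and capacities vary with time. For monotone safe exploration with kernels, the bound of [8] is linear in the information gain.

3) *Adaptive data:* The confidence ellipsoid of [9], used in [1], has a radius that grows as the square root of the dimension, and this cannot be avoided in general [10]. Splitting the data is a classical remedy [11]. Checking estimates against a holdout, with a union bound over the records of failed checks, comes from adaptive data analysis [12], [13]. The closest construction to our corrections is Jin's sequence of "repairs" for contextual bandits [14], which is also bounded by a log-determinant and enumerated through short descriptions. There the sequences serve as experts for a master algorithm. We need every posted price to be certified, and we achieve this with a chain of holdouts along which the number of corrections falls geometrically. We also borrow the eigenvalue approach to information gain [15], randomized rounding of observations [16], and geometric scales in lower bounds [17].

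*Paper Organization:* Section II gives the model and Section III the algorithm. Section IV states the guarantees and Section V the lower bounds. Longer proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$, $\|z\|$ for the Euclidean norm and $\|z\|_A=\sqrt{z^TAz}$. Vector inequalities are entrywise. A variable $\mu$ is $\sigma$-subgaussian if $\mathbb Ee^{s\mu}\le e^{s^2\sigma^2/2}$ for all real $s$. In $\mathcal O(\cdot)$ the constants $L,S,M,\sigma,\beta$ below are fixed, and $\tilde{\mathcal O}(\cdot)$ also hides logarithmic factors.

## II. Problem Setup

The model is that of [1], except for the form of Assumption 2.

### A. The Individual User Problem

Given the price $\gamma_i^t$ at step $t\in[T]$, user $i\in[n]$ consumes

$$x_i^t=x_i(\gamma_i^t)=h_i(\gamma_i^t)^T\theta_i^*. \tag{1}$$

The map $h_i:\mathbb R\to\mathbb R_+^m$ is known, continuous and non-increasing. The vector $\theta_i^*\in\mathbb R_+^m$ is unknown. Prices must be at least a known floor $\Gamma_i$.

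**Assumption 1.** *For all $i$ and $\gamma$, $\|\theta_i^*\|\le S$ and $\|h_i(\gamma)\|\le L$. There is a price $y$ with $h_i(y)=\mathbf 0$ for all $i$.*

Consumption thus lies in $[0,LS]$, and by monotonicity we may take $y>\max_i\Gamma_i$. The coordinator observes $\bar x_i^t=x_i^t+\mu_i^t$.

**Assumption 2.** *There are independent random seeds $\omega_i^t$ such that $\mu_i^t$ is a function of $(\gamma_i^t,\omega_i^t)$ and is $\sigma$-subgaussian for each fixed price.*

This includes independent subgaussian noise. Theorem 4 treats conditionally subgaussian noise of the kind assumed in [1].

### B. The Central Coordinator's Problem

The constraints are

$$\sum_{i=1}^na_{ji}x_i^t\le c_j^t,\qquad j\in[p],\ t\in[T]. \tag{2}$$

The numbers $a_{ji},c_j^t\ge0$ are known, fixed in advance and otherwise arbitrary. User $i$ is assigned a known utility function $f_i$.

**Assumption 3.** *Each $f_i$ is $M$-Lipschitz on $[0,LS]$.*

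Let $\breve x^t$ maximize $\sum_if_i(x_i)$ subject to the constraints of step $t$ and $0\le x_i\le x_i(\Gamma_i)$. The regret is

$$R_T=\sum_{t=1}^T\sum_{i=1}^n\big[f_i(\breve x_i^t)-f_i(x_i^t)\big].$$

For $\delta\in(0,1)$, a policy is *$\delta$-safe* if, for all parameters allowed by Assumption 1, the whole of (2) holds with probability at least $1-\delta$. The next assumption is needed only for the improvement in $n$.

**Assumption 4.** *Each $f_i$ is concave on $[0,LS]$ and has a $\beta$-Lipschitz derivative there.*

## III. Audited Pricing Algorithm

The algorithm combines an estimator with one of two pricing rules. An estimator serves a group of $g$ users. Rule A uses one estimator per user ($g=1$), and Rule B uses one for all users ($g=n$). Set

$$\ell=\max\Big\{\log\frac{72n^3(n+p)T}{\delta},\ \frac{L^2S^2}{\sigma^2}\Big\},\qquad \kappa=\sigma\sqrt\ell,$$

$$d_g=m\log\Big(1+\frac{LS\sqrt{gT}}{\kappa m}\Big),\qquad Q_g=2+\Big\lceil\log_6\Big(1+\frac{2gd_g}{\ell}\Big)\Big\rceil .$$

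Since $\kappa\ge LS$,

$$d_g\le\min\big\{m\log(1+\sqrt{gT}),\ \sqrt{gT}\big\},\qquad Q_g\le3+\log_6(1+2gm). \tag{3}$$

We write $Q=Q_g$, $\nu=\kappa^2/(gS^2)$ and $\alpha=9Q\kappa$. All ties are broken lexicographically.

### A. The Estimator

Stack the group's parameters into $\theta^*\in\mathbb R^{gm}$. Let $\phi_i(\gamma)$ equal $h_i(\gamma)$ in block $i$ and zero elsewhere. The observations are divided among $Q$ folds. With sums over the current contents of fold $q$, define

$$V_q=\nu I+\sum\phi_i(\gamma_i^t)\phi_i(\gamma_i^t)^T,\qquad \hat\theta_q=V_q^{-1}\sum\phi_i(\gamma_i^t)\bar x_i^t .$$

The *width* of a vector $z$ is $w(z)=\max_q\|z\|_{V_q^{-1}}$, and $w_i(\gamma)=w(\phi_i(\gamma))$. The observation $\bar x_i^t$ goes to a fold that attains the maximum in $w_i(\gamma_i^t)$. The matrices are block diagonal, so the order of users within a step does not matter.

For $q\in[Q-1]$, *link* $q$ joins folds $q$ and $q+1$. It has a matrix $A_q=V_q^{-1}+V_{q+1}^{-1}$ and a vector $b_q$, initially zero. Define

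$$\Delta_q=\hat\theta_q-\hat\theta_{q+1}-A_qb_q,\qquad \bar\theta=\hat\theta_1-\sum_{q<Q}A_qb_q .$$

Prices are computed from $\bar\theta$ and are then checked by an *audit*. An audit of a list of vectors runs through the listed $z$ and the links $q$ in a fixed order, and tests whether

$$|z^T\Delta_q|\le6\kappa\|z\|_{A_q}. \tag{4}$$

It *passes* if every test holds. Otherwise it stops at the first violation, makes the *correction*

$$b_q\leftarrow b_q+4\kappa v,\qquad v=\operatorname{sign}(z^T\Delta_q)\,z/\|z\|_{A_q}, \tag{5}$$

and *fails*. Audits are internal computations and use no time steps.

Call a pricing rule *admissible* if it has two properties. First, its lists have at most $n+p$ vectors, and it has at most two passed audits per step. Second, its choices depend only on the history of $\bar\theta$, of the $V_q$ and of the audit outcomes, and on the seeds of users outside the group.

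**Theorem 1.** *Let Assumptions 1 and 2 hold and let the rule be admissible. Then only finitely many audits fail, and every user $i$ in the group satisfies*

$$\sum_{t=1}^T\min\{1,w_i(\gamma_i^t)^2\}\le13Qd_g, \tag{6}$$

*where each width is evaluated when the price is posted. With probability at least $1-8n(n+p)Te^{-\ell}$, every vector $z$ in every passed audit satisfies, at the time of that audit,*

$$|z^T(\bar\theta-\theta^*)|\le\alpha w(z). \tag{7}$$

*The same holds if $\ell$ is replaced throughout by a larger number.*

*Proof outline:* For $q\ge2$, the noise in folds $q$ and $q+1$ affects prices only through the corrections on three neighboring links. Each correction on link $q$ requires a deviation of that noise which outweighs the cost of describing the correction. This forces the number of corrections to fall by a factor of six from each link to the next. The last link then has none, so the last fold can be analyzed as a fixed design. The full proof is in Appendix A.

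The factor $\alpha$ is logarithmic in the dimension $gm$. A confidence ellipsoid would put a factor of order $\sqrt{gm}$ in its place, which would cancel both of our improvements.

### B. The Pricing Rules

*Rule A (separate margins).* Let $U_i(\gamma)=\phi_i(\gamma)^T\bar\theta+\alpha w_i(\gamma)$, computed from the current state of user $i$'s estimator. Audit $\phi_i(\Gamma_i)$ until it passes, and let the *cap* $\bar u_i$ be the projection of $U_i(\Gamma_i)$ onto $[0,LS]$. Choose the targets

$$\tilde x^t\in\arg\max\Big\{\sum_if_i(x_i):\ \sum_ia_{ji}x_i\le c_j^t\ \ \forall j,\quad 0\le x_i\le\bar u_i\ \ \forall i\Big\}. \tag{8}$$

The candidate price for user $i$ is

$$\gamma_i=\min\{\gamma\in[\Gamma_i,y]:U_i(\gamma)\le\tilde x_i^t\}. \tag{9}$$

*Rule B (shared margins).* For a price vector $\gamma$, put $\chi_i=1/\max\{1,w_i(\gamma_i)\}$ and

$$z_j=\sum_ia_{ji}\chi_i\phi_i(\gamma_i),\qquad C_j(\gamma)=z_j^T\bar\theta+\alpha w(z_j)+LS\sum_ia_{ji}(1-\chi_i).$$

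The function $C_j$ is an upper estimate of the load on constraint $j$. Its last term covers users about whom little is known yet.

Let $\hat x_i$ be the projection of $\phi_i(\gamma_i)^T\bar\theta$ onto $[0,LS]$. For $\lambda\in\mathbb R_+^p$, let $\pi_i=\sum_j\lambda_ja_{ji}$. The candidate is a vector $\gamma\in\prod_i[\Gamma_i,y]$ that satisfies, together with some $\lambda$,

$$f_i'(\hat x_i)>\pi_i\Rightarrow\gamma_i=\Gamma_i,\qquad f_i'(\hat x_i)<\pi_i\Rightarrow\gamma_i=y\qquad\forall i, \tag{10}$$

$$C_j(\gamma)\le c_j^t,\qquad\lambda_j\big(c_j^t-C_j(\gamma)\big)=0\qquad\forall j. \tag{11}$$

**Algorithm 1: Audited Pricing.** For $t=1,\dots,T$:

1. Under Rule A, compute the caps and targets. For each $i$, solve (9) and audit $\phi_i(\gamma_i)$, repeating both until the audit passes.
2. Under Rule B, solve (10)–(11) and audit $z_1,\dots,z_p,\phi_1(\gamma_1),\dots,\phi_n(\gamma_n)$, repeating both until the audit passes.
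3. Post $\gamma^t=\gamma$, and add each observation to its fold.

Both rules are admissible. We next check that their candidates exist.

**Proposition 1.** *For every state of the estimator, (9) has a solution, and it satisfies $\gamma_i=\Gamma_i$ or $U_i(\gamma_i)=\tilde x_i^t$. Under Assumptions 3 and 4, (10)–(11) also has a solution.*

*Proof:* The first claim holds because $U_i$ is continuous and $U_i(y)=0$.

For the second, choose $\Lambda>0$ with $\Lambda a_{ji}>M$ whenever $a_{ji}>0$. Consider the continuous map

$$\gamma_i\mapsto\gamma_i+\pi_i-f_i'(\hat x_i),\qquad\lambda_j\mapsto\lambda_j+C_j(\gamma)-c_j^t,$$

followed by projection onto $\prod_i[\Gamma_i,y]\times[0,\Lambda]^p$. By Brouwer's theorem it has a fixed point. There (10) holds, and $C_j<c_j^t$ implies $\lambda_j=0$. Suppose $C_j>c_j^t$. Then $\lambda_j=\Lambda$, so every user with $a_{ji}>0$ has $\pi_i>M$ and hence $\gamma_i=y$. This gives $C_j=0\le c_j^t$, a contradiction. ∎

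Rule A needs the allocation problem of [1] and scalar root finding. Rule B needs a fixed point, and we make no claim about the cost of computing it.

## IV. Safety and Regret Analysis

Let $\mathcal E$ be the event that (7) holds for all estimators in use. There are at most $n$ of them, so $\mathbb P(\mathcal E)\ge1-\delta/9$. Statements about Rule B always include Assumption 4. We establish safety first.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 satisfies (2) on $\mathcal E$ with either rule. In particular, it is $\delta$-safe.*

*Proof:* Under Rule A, $x_i^t\le U_i(\gamma_i^t)\le\tilde x_i^t$. The targets are feasible and $a_{ji}\ge0$, so (2) follows. Under Rule B,

$$\sum_ia_{ji}x_i^t=z_j^T\theta^*+\sum_ia_{ji}(1-\chi_i)x_i^t\le C_j(\gamma^t)\le c_j^t.\qquad∎$$

The following is our main result.

**Theorem 3.** *Let Assumptions 1–3 hold. On $\mathcal E$, and so with probability at least $1-\delta$, the following bounds hold.*

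*(a) With Rule A,*

$$R_T\le65\,nM\sigma\sqrt{Q_1^3\,d_1\,\ell\,T}. \tag{12}$$

*(b) With Rule B and Assumption 4,*

$$R_T\le65\,M\sigma\sqrt{Q_n^3\,n\min\{n,p\}\,d_n\,\ell\,T}+13\,nQ_nd_n\big(MLS+41\beta Q_n^2\sigma^2\ell\big). \tag{13}$$

*Proof outline:* Under Rule A, each user misses an optimistic target by at most $2\alpha w_i$. Under Rule B, condition (10) makes individual errors matter only to second order. The first-order loss is the unused capacity valued at the shadow prices $\lambda_j$. These may be large, but any user who contributes to a margin has $\pi_i\le M$, which is enough to bound the loss. The full proof is in Appendix B.

Rule A audits one vector at a time, so for it one may set $p=1$ in the definition of $\ell$. By (3), the bound (12) is then

$$\mathcal O\Big(n\sqrt m\,\log^{3/2}(2m)\sqrt{T\log(2T)\log(2nT/\delta)}\Big).$$

It is also $\tilde{\mathcal O}(nT^{3/4})$ uniformly in $m$, because $d_1\le\sqrt T$. For fixed $p$ and $T\ge nm$, (13) gives a regret per user of $\tilde{\mathcal O}(\sqrt{mT/n})$. This decreases as users are added, whereas the guarantee of [1] is $\tilde{\mathcal O}(m\sqrt T)$ per user.

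To handle dependent noise, let $\bar\sigma=LS+\sigma\sqrt{2\log(2nT/\delta)}$. The *rounded* algorithm projects each observation onto $[-\bar\sigma,\bar\sigma]$ and rounds it to $\pm\bar\sigma$ without bias, using fresh private randomness. It runs with $\bar\sigma$ in place of $\sigma$.

**Theorem 4.** *Drop Assumption 2, and order the pairs $(t,i)$ lexicographically.*

*(a) Suppose $\mu_i^t$ is $\sigma$-subgaussian conditionally on all prices through step $t$ and all earlier noise terms and rounded values. Then, with probability at least $1-\delta$, the rounded algorithm satisfies (2) and the bounds of Theorem 3 with $\bar\sigma$ in place of $\sigma$.*

*(b) Suppose this holds only when conditioning on user $i$'s own history, as in [1]. Then a variant of rounded Rule A satisfies (2) and $R_T=\tilde{\mathcal O}(n^{3/2}\sqrt{mT})$ with probability at least $1-\delta$.*

The proof is in Appendix C.

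## V. Lower Bounds

Let $\ell_0=\log(1/\delta)$, $\rho_0=LS\sqrt{T/\ell_0}/\sigma$ and $d_0=m\log(1+\rho_0/m)$.

**Theorem 5.** *Let $\delta\le10^{-4}$ and let the noise be independent $N(0,\sigma^2)$. In each case below, there is an instance satisfying Assumptions 1–4 on which every $\delta$-safe policy has the stated regret with probability at least $1/2$.*

*(a) If $p\ge n$, $m\ge2$ and $\rho_0\ge2$, then, with linear utilities and constant capacities,*

$$R_T\ge\tfrac1{16}\,nM\sigma\sqrt{d_0\ell_0T}.$$

*(b) For any $n$ and $p$, if $T\ge m$ and $\rho_0^2\ge32m^7$, then, with $\beta=M/(LS)$,*

$$R_T\ge\tfrac1{128}\,M\sigma\sqrt{n\min\{n,p\}\,m\,\ell_0T}.$$

The proof is in Appendix D.

To compare (a) with (12), take $p=n$, $\delta\le1/(nT)$ and $LS\le\sigma\sqrt{\ell_0}$. Then $\ell\le6\ell_0$ and $d_1\le d_0$. The two bounds therefore differ by at most a universal constant times $\log^{3/2}(2m)$. In particular, the worst-case regret over all networks is $n\min\{\sqrt{mT},T^{3/4}\}$ up to logarithmic factors. For fixed $n$ and $m\ge2$ and $\delta=1/(nT)$, part (a) also shows that the order $\sqrt T\log T$ cannot be improved.

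Part (b) shows that, for every $n$ and $p$, (13) is optimal up to logarithmic factors once the horizon meets the stated conditions and $T\ge nm$.

## VI. Conclusion

We determined the worst-case regret of the safe pricing problem of [1] up to logarithmic factors, for independent or jointly martingale noise. It grows as $\sqrt m$ and saturates at $nT^{3/4}$. For smooth concave utilities and long horizons, the factor $n$ improves to $\sqrt{n\min\{n,p\}}$, which is also tight. It remains open whether the factor $Q^{3/2}$ and the extra $\sqrt n$ in Theorem 4(b) can be removed, and whether Rule B has an efficient implementation.

## Appendix

### A. Proof of Theorem 1

We first use monotonicity to bound the information in one user's data.

**Lemma 1.** *If $\Sigma$ is a sum of at most $T$ matrices $h_i(\gamma)h_i(\gamma)^T$ for one user $i$, then $\log\det(I+\Sigma/\nu)\le9d_g$.*

*Proof:* Any two values of $h_i$ can be ordered as $\mathbf 0\le h'\le h$, and then

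$$\|h-h'\|^2=\|h\|^2-\|h'\|^2-2h'^T(h-h')\le\|h\|^2-\|h'\|^2 .$$

Cut $[0,L^2]$ into $r$ equal intervals and classify the vectors by squared norm. Take one representative from each nonempty class other than that of the first interval. Every vector is within $L/\sqrt r$ of their span, which has dimension at most $r-1$. The eigenvalues $\zeta_1\ge\dots\ge\zeta_m$ of $\Sigma$ therefore satisfy $\sum_{k\ge r}\zeta_k\le TL^2/r$. Choosing $r=\lceil k/2\rceil$ gives $\zeta_k\le4TL^2/k^2$.

Put $\rho=L\sqrt{T/\nu}=LS\sqrt{gT}/\kappa$. Then

$$\log\det(I+\Sigma/\nu)\le\sum_{k=1}^m\log\Big(1+\frac{4\rho^2}{k^2}\Big)\le mG(\rho/m),\qquad G(s)=\int_0^1\log\Big(1+\frac{4s^2}{u^2}\Big)du .$$

We have $G(0)=0$ and $G'(s)=4\arctan(1/(2s))\le\min\{2\pi,2/s\}\le9/(1+s)$. Hence $G(s)\le9\log(1+s)$. ∎

Each observation of user $i$ multiplies the determinant of block $i$ of its fold by $1+w_i(\gamma_i^t)^2$. Lemma 1 thus gives $\sum_t\log(1+w_i(\gamma_i^t)^2)\le9Qd_g$. Since $\min\{1,s\}\le\log_2(1+s)$ for $s\ge0$ and $9/\log2<13$, this proves (6).

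Next, let $\xi_q=\sum\phi_i(\gamma_i^t)\mu_i^t$, summed over fold $q$. Let $\eta=4\kappa$, so that $\eta^2/(2\sigma^2)=8\ell$. Since $\nu\|\theta^*\|^2\le\kappa^2$,

$$\hat\theta_q-\theta^*=V_q^{-1}\xi_q-\nu V_q^{-1}\theta^*,\qquad|\nu z^TV_q^{-1}\theta^*|\le\kappa\|z\|_{V_q^{-1}}. \tag{14}$$

The regularization terms therefore contribute at most $\sqrt2\kappa\|z\|_{A_q}$ to $|z^T\Delta_q|$. As $6-\sqrt2>4$, just before each correction on link $q$ we have

$$v^T\big(V_q^{-1}\xi_q-V_{q+1}^{-1}\xi_{q+1}-A_qb_q\big)\ge\eta,\qquad\|v\|_{A_q}=1. \tag{15}$$

Let $N_q$ be the total number of corrections on link $q$. Put $N_Q=0$ and $\bar N=1+2gd_g/\ell$.

**Lemma 2.** *Each $N_q$ is finite, and $\mathbb P(N_q\ge\bar N)\le e^{-\ell}$.*

*Proof:* Let

$$\Psi=\|\xi_q-b_q\|_{V_q^{-1}}^2+\|\xi_{q+1}+b_q\|_{V_{q+1}^{-1}}^2 .$$

By (15), a correction on link $q$ changes $\Psi$ by at most $-2\eta^2+\eta^2=-\eta^2$. Corrections on other links leave $\Psi$ unchanged. Since $\Psi\ge0$, only finitely many corrections occur in each step.

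With $N$ the running count of corrections on link $q$, define

$$Z=\frac{\exp\big(\Psi/(2\sigma^2)+8\ell N\big)}{\sqrt{\det(V_q/\nu)\det(V_{q+1}/\nu)}} .$$

Initially $Z=1$, and no correction increases $Z$. For observations we use the Gaussian mixture identity, as in [9]:

$$\frac{\exp\big(\|\xi\|^2_{V^{-1}}/(2\sigma^2)\big)}{\sqrt{\det(V/\nu)}}=\Big(\frac{\nu}{2\pi}\Big)^{gm/2}\int\exp\Big(\frac{u^T\xi}{\sigma}-\frac{\|u\|_V^2}{2}\Big)du .$$

Adding an observation with feature $\phi$ and noise $\mu$ multiplies the integrand for its fold by $\exp(u^T\phi\mu/\sigma-(u^T\phi)^2/2)$. This factor has conditional mean at most one, because the price and the fold are chosen before the noise is drawn.

Hence $\mathbb EZ\le1$ at the end of the run. By Markov's inequality and Lemma 1, $8\ell N_q\le9gd_g+\ell$ except with probability $e^{-\ell}$. This implies $N_q<\bar N$. ∎

By (3), both $\bar N$ and $Q-1$ are at most $2\sqrt{n^3T}$. On the event $\mathcal F$ that $N_q<\bar N$ for all $q$, the number of audits is therefore at most $2T+4n^3T\le H$, where $H=6n^3T$.

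From now on, give each observation of the group $Q$ independent copies of its seed, one for each fold, and use the copy of the fold to which it is assigned. This does not change the law of the run.

**Lemma 3.** *Let $2\le q\le Q-1$. Outside an event of probability at most $e^{-\ell}$, the event $\mathcal F$ implies $7N_q\le N_{q-1}+N_{q+1}$.*

*Proof:* Call folds $q$ and $q+1$ *hidden*. At most three links touch them. A *script* is a set of entries with distinct audit numbers in $[H]$. Each entry also specifies a position in the list, one of these links, and a sign. There are at most $6H(n+p)\le e^\ell/2$ possible entries.

For a fixed script, define a *replay* of the whole algorithm on the same seeds. In the replay, a test of a nonzero vector on a link touching a hidden fold is declared violated exactly when the script lists it, and the correction uses the listed sign. All other tests are performed as usual. The replay terminates, because the script is finite and the argument with $\Psi$ applies to the other links.

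The replay never uses the observed values in the hidden folds. Indeed, $\bar\theta$ involves only $\hat\theta_1$, the matrices and the vectors $b_{q'}$, and fold 1 is not hidden. Condition on all seeds except those of the hidden folds. By admissibility, all prices, fold assignments and corrections in the replay are then fixed. The noise terms in the hidden folds are independent and $\sigma$-subgaussian.

Let $v_1,\dots,v_N$ be the directions of the replay's corrections on link $q$. A superscript $(k)$ marks a value at the time of the $k$th correction. Define

$$Y=\sum_kv_k^T\Big([V_q^{(k)}]^{-1}\xi_q^{(k)}-[V_{q+1}^{(k)}]^{-1}\xi_{q+1}^{(k)}\Big),\qquad B=\sum_{k,l}v_k^TA_q^{(\max\{k,l\})}v_l .$$

Conditionally, $Y$ is a fixed linear combination of the hidden noise terms. The squares of its coefficients on fold $q$ sum to

$$\sum_{k,l}v_k^T[V_q^{(k)}]^{-1}\big(V_q^{(\min\{k,l\})}-\nu I\big)[V_q^{(l)}]^{-1}v_l=\sum_{k,l}v_k^T[V_q^{(\max\{k,l\})}]^{-1}v_l-\nu\Big\|\sum_k[V_q^{(k)}]^{-1}v_k\Big\|^2 .$$

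The same identity holds for fold $q+1$, so the total is at most $B$. Consequently $X=(\eta Y-\eta^2B/2)/\sigma^2$ satisfies $\mathbb Ee^X\le1$.

There are at most $(e^\ell/2)^s$ scripts with $s$ entries. By a union bound, except with probability

$$\sum_{s\ge1}(e^\ell/2)^se^{-(s+1)\ell}=e^{-\ell},$$

every script with $s\ge1$ entries has $X<(s+1)\ell$.

The lemma is trivial if $N_q=0$, so suppose $N_q\ge1$. On $\mathcal F$, the actual corrections on the links touching the hidden folds form a script with $s=N_{q-1}+N_q+N_{q+1}$ entries. By induction over the tests, its replay coincides with the actual run. In that run $b_q=\eta\sum_{l<k}v_l$ just before the $k$th correction. Summing (15) over the corrections gives

$$Y-\frac\eta2(B-N_q)\ge\eta N_q .$$

Thus $X\ge\eta^2N_q/(2\sigma^2)=8\ell N_q$. It follows that $8N_q<s+1$, and so $8N_q\le s$, which is the claim. ∎

We now prove (7). Outside an event of probability $2(Q-1)e^{-\ell}$, both $\mathcal F$ and all the inequalities of Lemma 3 hold. Starting from $N_Q=0$, downward induction gives $N_q\le N_{q-1}/6$ for $2\le q\le Q-1$. Hence

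$$N_{Q-1}\le6^{-(Q-2)}N_1<6^{-(Q-2)}\bar N\le1,$$

so $N_{Q-1}=0$.

The actual run then coincides with the replay in which link $Q-1$ is never declared violated. That replay does not use the observed values in fold $Q$. Conditionally on all other seeds, $z^TV_Q^{-1}\xi_Q$ is $\sigma\|z\|_{V_Q^{-1}}$-subgaussian for each of the at most $2T(n+p)$ vectors in its passed audits. By (14), except with probability $4T(n+p)e^{-\ell}$, all these vectors satisfy

$$|z^T(\hat\theta_Q-\theta^*)|\le(1+\sqrt2)\kappa w(z).$$

Finally, $\bar\theta-\hat\theta_Q=\sum_{q<Q}\Delta_q$ and $\|z\|_{A_q}\le\sqrt2w(z)$. By (4),

$$|z^T(\bar\theta-\theta^*)|\le\big(6\sqrt2(Q-1)+1+\sqrt2\big)\kappa w(z)\le\alpha w(z).$$

The total failure probability is at most $\big(4\sqrt{n^3T}+4T(n+p)\big)e^{-\ell}\le8n(n+p)Te^{-\ell}$. The proof used only lower bounds on $\ell$, which gives the last statement. ∎

### B. Proof of Theorem 3

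Work on $\mathcal E$, and write $\bar w_i^t=\min\{1,w_i(\gamma_i^t)\}$.

*(a)* With $g=1$, every $w_i(\gamma)$ is at most $L/\sqrt\nu\le1$. By (7),

$$x_i(\Gamma_i)\le\bar u_i\le x_i(\Gamma_i)+2\alpha w_i(\Gamma_i). \tag{16}$$

So $\breve x^t$ is feasible in (8), and $\sum_if_i(\breve x_i^t)\le\sum_if_i(\tilde x_i^t)$.

We claim that $0\le\tilde x_i^t-x_i^t\le2\alpha\bar w_i^t$. The lower bound was shown in Theorem 2. If $\gamma_i^t=\Gamma_i$, the upper bound follows from (16), since corrections do not change widths. Otherwise $\tilde x_i^t=U_i(\gamma_i^t)$ by Proposition 1, and it follows from (7). Assumption 3, Cauchy–Schwarz and (6) now give

$$R_T\le2\alpha M\sum_{i,t}\bar w_i^t\le18Q\kappa Mn\sqrt{13Qd_1T}.$$

Since $18\sqrt{13}<65$, this proves (12).

*(b)* Fix a step and omit the index $t$. Concavity bounds $f_i(\breve x_i)$ above by the tangent at $\hat x_i$. Smoothness bounds $f_i(x_i)$ below by that tangent minus a quadratic. Together they give

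$$f_i(\breve x_i)-f_i(x_i)\le f_i'(\hat x_i)(\breve x_i-x_i)+\tfrac\beta2(x_i-\hat x_i)^2 .$$

By (10), if $f_i'(\hat x_i)>\pi_i$ then $x_i=x_i(\Gamma_i)\ge\breve x_i$, and if $f_i'(\hat x_i)<\pi_i$ then $x_i=0\le\breve x_i$. The linear term is therefore at most $\pi_i(\breve x_i-x_i)$. For the quadratic term, (7) and $\alpha\ge LS$ give $|x_i-\hat x_i|\le\min\{LS,\alpha w_i(\gamma_i)\}\le\alpha\bar w_i$.

Using the feasibility of $\breve x$, then (11), and then (7), we obtain

$$\begin{aligned}\sum_i\pi_i(\breve x_i-x_i)&\le\sum_j\lambda_j\Big(c_j-\sum_ia_{ji}x_i\Big)=\sum_j\lambda_j\Big(C_j(\gamma)-\sum_ia_{ji}x_i\Big)\\&\le2\alpha\sum_j\lambda_jw(z_j)+LS\sum_i\pi_i(1-\chi_i).\end{aligned}$$

Put $W=\sum_i\bar w_i^2$. If $\bar w_i>0$, then $\gamma_i\ne y$, and so $\pi_i\le f_i'(\hat x_i)\le M$. Also $1-\chi_i\le\bar w_i^2$. The last term above is thus at most $MLS\,W$.

Block diagonality gives $w(z_j)^2\le\sum_ia_{ji}^2\bar w_i^2$. Since all $\lambda_ja_{ji}$ are non-negative, $\sum_j\lambda_j^2a_{ji}^2\le\pi_i^2$. By Cauchy–Schwarz,

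$$\sum_j\lambda_jw(z_j)\le\Big(p\sum_i\pi_i^2\bar w_i^2\Big)^{1/2}\le M\sqrt{pW}.$$

Alternatively, $w(z_j)\le\sum_ia_{ji}\bar w_i$ bounds the same sum by $\sum_i\pi_i\bar w_i\le M\sqrt{nW}$. The regret of the step is therefore at most

$$2\alpha M\sqrt{\min\{n,p\}W}+\big(MLS+\beta\alpha^2/2\big)W .$$

By (6), the values of $W$ sum over time to at most $13nQd_n$. A further use of Cauchy–Schwarz gives (13). ∎

### C. Proof of Theorem 4

*(a)* Let $a=\bar\sigma-LS$. The projection changes the conditional mean of an observation by at most

$$\int_a^\infty2e^{-u^2/(2\sigma^2)}du\le\frac{2\sigma^2}{a}\cdot\frac{\delta}{2nT}.$$

Let $P_i^t$ be the conditional probability of rounding to $+\bar\sigma$, given the history in the statement. As $a\bar\sigma\ge\sigma^2$, it differs from $(1+x_i^t/\bar\sigma)/2$ by at most $\delta/(2nT)$.

Using auxiliary randomness, draw $\omega_i^t$ uniformly from $[0,P_i^t]$ if the rounded value is positive, and from $(P_i^t,1]$ otherwise. Each $\omega_i^t$ is uniform given the past, so these variables are independent.

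Define an ideal observation that equals $+\bar\sigma$ if $\omega_i^t\le(1+x_i^t/\bar\sigma)/2$, and $-\bar\sigma$ otherwise. By Hoeffding's lemma, ideal observations satisfy Assumption 2 with parameter $\bar\sigma$. The actual and ideal runs coincide except with probability $\delta/2$, and $\mathcal E$ fails in the ideal run with probability at most $\delta/9$.

*(b)* Modify Rule A as follows. After the first step, recompute $\bar u_i$ only when $w_i(\Gamma_i)$ has fallen below half its value at the previous computation. Round each cap up to a multiple of $LS/T$.

The width $w_i(\Gamma_i)$ can fall by at most a factor $\sqrt{1+T}$ in total. Each cap is therefore computed at most $K=1+\frac12\log_2(1+T)$ times. The targets are determined by the times and results of these computations. Hence $(\tilde x^t)_{t\le T}$ lies in a fixed set of at most $(T+1)^{2Kn}$ sequences. Increase $\ell$ by $2Kn\log(T+1)$.

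Construct the seeds as in (a), but conditioning on each user's own history. For each $i$, the seeds $(\omega_i^t)_t$ are independent. For a fixed target sequence, user $i$'s ideal run depends only on these seeds, and Theorem 1 applies to it. A union bound over users and target sequences gives (7) in all these runs, except with probability $\delta/9$. Except with probability $\delta/2$, each user's actual run is one of them.

Safety follows as in Theorem 2. In (16), the error term becomes $4\alpha w_i(\Gamma_i)+LS/T$. The regret is then at most $nMLS$ plus twice the bound (12), evaluated with $\bar\sigma$ and $\ell=\tilde{\mathcal O}(n)$. ∎

### D. Proof of Theorem 5

Both parts compare a base parameter with alternatives that share the same known data. For a given alternative, let $\tau$ be the first step whose prices would violate (2) under it. Let $e_i^t$ be the alternative consumption minus the base consumption at the posted price, and let $I=\sigma^{-2}\sum_{t<\tau}\sum_i(e_i^t)^2$. Say that the policy *risks* the alternative if $\tau\le T$ and $I\le\ell_0/2$.

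**Lemma 4.** *Under the base parameter, a $\delta$-safe policy risks any fixed alternative with probability at most $\delta^{1/4}$.*

*Proof:* Call this event $E$. It is determined by the policy's randomness and the observations before step $\tau$. The likelihood ratio of these observations is $e^{Z-I/2}$, where $Z=\sigma^{-2}\sum_{t<\tau}\sum_ie_i^t\mu_i^t$. Safety under the alternative gives $\mathbb E[1_Ee^{Z-I/2}]\le\delta$. Optional stopping gives $\mathbb E[1_Ee^{-Z-I/2}]\le1$. By Cauchy–Schwarz,

$$\mathbb P(E)^2\le\mathbb E[1_Ee^{Z-I/2}]\;\mathbb E[1_Ee^{-Z+I/2}]\le\delta e^{\ell_0/2}=\sqrt\delta.\qquad∎$$

In both constructions $\Gamma_i=0$ and $y=m$. The basis functions are multiples of the ramps

$$u_k(\gamma)=\min\{1,\max\{0,m+1-k-\gamma\}\},\qquad k\in[m].$$

As the price falls, these rise from 0 to 1 one after another. Unused constraints have zero coefficients. Note that $\delta^{1/4}\le0.1$.

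*(a)* Set

$$k=\min\{m-1,\lfloor\rho_0/2\rfloor\},\quad J=\lceil\log_4(\rho_0/k)\rceil,\quad K=kJ,\quad\epsilon=\tfrac\sigma2\sqrt{K\ell_0/T}.$$

We have $K\ge d_0/4$. Indeed, if $k=\lfloor\rho_0/2\rfloor$ then $4K\ge\rho_0\ge d_0$. If $k=m-1$ then $d_0\le2k\log(1+4^J)\le4K$.

For every user, let $[h_i]_a=Lu_a/\sqrt{2k}$ for $a\le k$, let $[h_i]_m=Lu_m/\sqrt2$, and let the other entries vanish. The base parameter has $m$th entry $S/\sqrt2$ and zeros elsewhere. Take $f_i(x)=Mx$ and the constraints $x_i^t\le\epsilon$.

For user $i$ and each pair $(a,l)\in[k]\times[J]$, form an alternative by setting that user's $a$th entry to $s_l=2^{1-l}S/\sqrt2$. Since $\rho_0>k4^{J-1}\ge k2^{J-1}\sqrt J$,

$$\frac{s_lL}{\sqrt{2k}}\ge\frac{2^{-J}LS}{\sqrt k}>\frac{LS\sqrt{kJ}}{2\rho_0}=\epsilon. \tag{17}$$

So a price with $u_a=1$ is unsafe under alternative $(a,l)$. Inequality (17) also shows that $\epsilon<LS/2$, so the optimal base consumption is $\epsilon$. The base consumption is zero at every price of at least 1.

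Call user $i$ *fast* if it receives a price below 1 within the first $\lceil T/2\rceil$ steps. In that case all $K$ of its alternatives have $\tau-1\le T/2$.

Consider the contribution of one step to the sum of their $K$ values of $\sigma^2I$. Alternative $(a,l)$ contributes only if $0<s_l[h_i]_a\le\epsilon$. By (17) this requires $0<u_a<1$, which holds for at most one $a$. The contributions for different $l$ are at most $\epsilon^2$ and are distinct terms of a geometric sequence with ratio $1/4$. Their sum is at most $4\epsilon^2/3$.

For a fast user, the $K$ values of $I$ thus sum to at most $2\epsilon^2T/(3\sigma^2)=K\ell_0/6$. At least $2K/3$ of its alternatives are then risked. By Lemma 4 and Markov's inequality, a user is fast with probability at most $0.15$.

With probability at least $0.7-\delta$, the run is safe and at least half the users are not fast. On this event no regret term is negative, and

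$$R_T\ge\frac n2\cdot\frac{M\epsilon T}{2}\ge\frac{nM\sigma}{16}\sqrt{d_0\ell_0T}.$$

*(b)* Form $p'=\min\{n,p\}$ disjoint groups of $g=\lfloor n/p'\rfloor$ users, each with one constraint on its total consumption. Any remaining users have zero utility and are unconstrained.

Let $[h_i]_k=Lu_k/\sqrt m$, and let every base entry equal $S/(2\sqrt m)$. The base consumption is $D\sum_ku_k$, where $D=LS/(2m)$. Grouped users have the utility $f(x)=Mx-\beta x^2/2$ on $[0,LS]$.

Use $m$ phases of $T_0=\lfloor T/m\rfloor$ steps. In phase $k$, each group has capacity $gv^t$, where $v^t=(k-\frac12)D$. Leftover steps have $v^t=0$. If $s^t$ is a group's unused capacity, then

$$\sum_i\big[f(v^t)-f(x_i^t)\big]=f'(v^t)s^t+\frac\beta2\sum_i(x_i^t-v^t)^2,\qquad f'(v^t)\ge M/2. \tag{18}$$

Both terms are non-negative for feasible consumption. So the equal split is optimal, and (18) is the group's regret at step $t$.

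Put

$$\epsilon=\frac\sigma2\sqrt{\frac{\ell_0}{gT_0}},\qquad R_0=\frac{Mm\epsilon gT_0}{16}.$$

The hypotheses give $T_0\ge T/(2m)\ge16m^6\sigma^2\ell_0/(LS)^2$, and hence $\epsilon\le LS/(8m^3)$. A group's $k$th alternative adds $\epsilon\sqrt m/L\le S/2$ to the $k$th entry of each of its users. This respects Assumption 1 and raises each consumption by $\epsilon u_k$.

Call a group *efficient* if the run is safe and the group's total regret is below $R_0$. For an efficient group, (18) gives

$$\sum_{t,i}\frac{(x_i^t-v^t)^2}{D^2}\le\frac{2R_0}{\beta D^2}=\frac{m^3\epsilon gT_0}{2LS}\le\frac{gT_0}{16}. \tag{19}$$

Before phase $k$ we have $u_k(\gamma_i^t)\le|x_i^t-v^t|/D$. During phase $k$ we have $\frac12-|x_i^t-v^t|/D\le u_k(\gamma_i^t)\le1$. Together with (19) and Cauchy–Schwarz, these give

$$\frac{\epsilon^2}{\sigma^2}\sum_{t\le kT_0}\sum_iu_k(\gamma_i^t)^2\le\frac{2\epsilon^2gT_0}{\sigma^2}=\frac{\ell_0}2,\qquad\sum_{t\in\text{phase }k}\sum_iu_k(\gamma_i^t)\ge\frac{gT_0}4. \tag{20}$$

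By (18) and the choice of $R_0$, more than half the phases have total unused capacity below $\epsilon gT_0/4$. In each such phase $k$, the second inequality in (20) shows that some step is unsafe under the $k$th alternative. The first inequality then shows that this alternative is risked. By Lemma 4 and Markov's inequality, a group is efficient with probability at most $0.2$.

With probability at least $0.6-\delta$, the run is safe and at least half the groups are not efficient. Since $g\ge n/(2p')$ and $T_0\ge T/(2m)$, on this event

$$R_T\ge\frac{p'R_0}2=\frac{p'Mm\sigma}{64}\sqrt{gT_0\ell_0}\ge\frac{M\sigma}{128}\sqrt{np'm\ell_0T}.\qquad∎$$
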